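# A Short Proof of the Lower Bound for Active Learning in the Non-realizable Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kääriäinen showed that if the best classifier in a hypothesis class may have error up to $\beta$, then an active learner needs $\Omega((\beta^2/\epsilon^2)\ln(1/\delta))$ label queries in expectation to come within $\epsilon$ of it with probability $1-\delta$. This holds even when the labels are deterministic and the learner may output any classifier. We give a short, self-contained proof. Each target is paired with the target obtained by flipping the labels the learner has not seen. The learner cannot succeed on both, and one application of the Cauchy–Schwarz inequality turns this into the lower bound. The proof gives explicit constants and does not need the original assumption that the number of queries is bounded.

## 1 Introduction

An active learner chooses which examples are to be labeled. When some classifier in the hypothesis class $F$ is perfect, this freedom can reduce the number of labels exponentially. The main theorem of Kääriäinen [1, Theorem 3] says that such savings disappear at high accuracy when $F$ only approximates the target. Its force lies in the fact that the labels are deterministic, so random noise cannot be blamed for the difficulty.

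Determinism is also what complicates the proof. The argument in [1] starts from a sampling lower bound of Canetti, Even and Goldreich [2], in an average-case form that has to be extracted from their proof. It then shows that an accurate classifier is likely to have the same majority label as the target. This step is only sketched there, and requires the conditional mean and variance of the error of the learned classifier. Finally, the problem is embedded in a region of probability $2\beta$.

Later lower bounds for active learning [3–5] account for the complexity of $F$, but their non-realizable instances use random label noise. Deterministic labels have been studied in passive learning by Ben-David and Urner [6], and recently by Ben-David, Hanneke, Mansouri and Shaeiri [7], who determine how the bound depends on the size of a finite disagreement set. The lower bound argument of [7] is the closest to ours. It draws the labels from independent biased coins, shows that a majority vote over the learner's predictions on unseen points detects the bias, and bounds the power of this test by relative entropy.

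Thus both [1] and [7] decode the bias from the learned classifier, and must prove that the decoding works. Our contribution is to remove this step. Flipping the unseen labels leaves the learner's output unchanged, turns a success into a failure, and reverses the bias of those labels. This holds run by run, so we need no estimate of the distribution of the learner's error. Besides Cauchy–Schwarz, we use only Markov's inequality and the weak law of large numbers for coin tosses.

The ingredients have well-known sources. The hard marginal distribution is that of [1], and independent biased labels are used in [7]. Pairing targets that differ on an unseen point is the standard proof of the no-free-lunch theorem [8, Theorem 5.1]. Lemma 1 is the classical chi-square change of measure, as in [9]. Truncating by Markov's inequality before changing measure is familiar from bandit lower bounds [10]. We are not aware of an earlier proof of the theorem by pairing.

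Section 2 fixes the model, Section 3 contains the whole proof, and Section 4 concludes.

## 2 Learning Model

We use the model of [1]. A deterministic learning problem consists of a distribution $P_X$ on a set $\mathcal X$ and a target $g:\mathcal X\to\{0,1\}$. The error of a classifier $f$ is $\operatorname{er}(f)=P_X(f\ne g)$. For an error level $0<\beta\le 1$, the class $\mathcal P^{\rm det}_{F,\beta}$ consists of the problems on which some member of $F$ has error at most $\beta$.

An active learner may toss coins, draw any number of unlabeled examples from $P_X$, and adaptively query $g$ at arbitrary points of $\mathcal X$. This covers pool-based learning, stream-based learning and membership queries. The output need not belong to $F$. We write $n$ for the random number of label queries.

The learner is *$(\epsilon,\delta)$-successful* for $\mathcal P^{\rm det}_{F,\beta}$ if, on every problem in this class, with probability at least $1-\delta$ it outputs a classifier of error at most $\inf_{f\in F}\operatorname{er}(f)+\epsilon$. We say that a run *fails* if it does not output a classifier of error at most $\beta+\epsilon$. On every problem in the class, a successful learner fails with probability at most $\delta$.

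## 3 Negative Result

Let $0<q<1$ and $p=1-q$. For a bit string $s$ of any length, let $\bar s$ be its complement, and let
$$\pi(s)=q^{\#\text{ones in }s}\;p^{\#\text{zeros in }s}$$
be its probability under independent tosses of a coin with bias $q$. Its probability under the opposite bias $p$ is $\pi(\bar s)$.

### 3.1 Lower Bound for a Coin

The first lemma says that an event which is likely under one bias cannot be very unlikely under the other, unless there are many tosses.

**Lemma 1.** *For every integer $T\ge0$ and every $u:\{0,1\}^T\to[0,1]$,*
$$\Big(\sum_a \pi(a)u(a)\Big)^2\le\Big(1+\frac{(p-q)^2}{pq}\Big)^T\sum_a\pi(\bar a)u(a).$$

*Proof.* By Cauchy–Schwarz and $u^2\le u$, the left side is at most $\sum_a\pi(\bar a)u(a)$ times
$$\sum_a\frac{\pi(a)^2}{\pi(\bar a)}=\Big(\frac{p^2}{q}+\frac{q^2}{p}\Big)^T=\Big(1+\frac{(p-q)^2}{pq}\Big)^T.\qquad\square$$

If noise were allowed, we could place the coin on a single point and read the learner's guess from its output there. With a deterministic target, each toss needs a point of its own, and the output may favor one bias on some points and the other bias on the rest. The pairing below deals with this.

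### 3.2 Lower Bound for Deterministic Targets

Let $f_0,f_1\in F$ agree at $x_0$ and disagree at distinct points $x_1,\dots,x_M$. For $0<w\le1$, let $P_X$ give mass $w/M$ to each of $x_1,\dots,x_M$ and mass $1-w$ to $x_0$. We identify $z\in\{0,1\}^M$ with the target that equals $f_{z_i}$ at $x_i$ for $1\le i\le M$ and equals $f_0$ everywhere else. Writing $\operatorname{er}_z$ for the error on this target, we have
$$\operatorname{er}_z(f_0)=\frac wM\,(\#\text{ones in }z),\qquad \operatorname{er}_z(f_1)=\frac wM\,(\#\text{zeros in }z).\tag{1}$$

Collect the coins of a learner $A$ and an infinite sequence of unlabeled examples into a *seed* $r$. The distribution of $r$ does not depend on $z$, and $A$ is deterministic once $r$ is fixed. The next lemma splits the target into a part $a$ that the learner may see and a part $b$ that it does not.

**Lemma 2.** *Let $0\le T\le M$. For each seed $r$ there is a bijection $z_r:\{0,1\}^T\times\{0,1\}^{M-T}\to\{0,1\}^M$ with the following properties.*

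1. *The string $z_r(a,b)$ is a rearrangement of the concatenation $ab$.*
2. *If $A$, with seed $r$ and target $z_r(a,b)$, outputs $f$ after at most $T$ queries, then it also outputs $f$ with seed $r$ and target $z_r(a,\bar b)$, and*
$$\operatorname{er}_{z_r(a,b)}(f)+\operatorname{er}_{z_r(a,\bar b)}(f)\ge w(1-T/M).$$

*Proof.* Build $z$ while following $A$ through its first $T$ queries, or all its queries if it makes fewer. Whenever $A$ queries a point $x_i$, $i\ge1$, for the first time, let $z_i$ be the next unused bit of $a$ and answer accordingly. Any other query is a repetition or is answered by $f_0$. Then fill the remaining coordinates from left to right with the unused bits of $a$, followed by $b$.

Property 1 is immediate. Running $A$ on the target $z$ reveals the order in which the coordinates were filled, so $z$ determines $(a,b)$. The map is therefore injective, and by counting it is bijective.

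Neither the first $T$ answers nor the positions occupied by $b$ depend on $b$. So in property 2 the two runs coincide, while the two targets differ at $M-T$ points of mass $w/M$. At each of these points, $f$ is wrong for one of the targets. $\square$

**Theorem 1.** *Let $0<\epsilon\le1/8$, $0<\delta\le1/6$ and $0<\beta\le1$. Suppose $F$ contains two classifiers that agree at some point and disagree at infinitely many points. If $A$ is $(\epsilon,\delta)$-successful for $\mathcal P^{\rm det}_{F,\beta}$, then on some problem in this class*
$$\mathbb E[n]>L:=\frac{\min(\beta,1/4)^2}{64\,\epsilon^2}\ln\frac1{4\delta}.$$

Since $\min(\beta,1/4)\ge\beta/4$ and $\ln\frac1{4\delta}\ge\frac15\ln\frac1\delta$, we have $L=\Omega\big(\frac{\beta^2}{\epsilon^2}\ln\frac1\delta\big)$, with an absolute constant over the whole parameter range.

*Proof.* Decreasing $\beta$ shrinks the class, so we may assume $\beta\le1/4$. Suppose that $\mathbb E[n]\le L$ on every problem in the class. Put
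$$T=\lfloor4L\rfloor,\qquad w=2\beta+3\epsilon<1,\qquad q=\frac{\beta}{2\beta+4\epsilon}.$$
By Markov's inequality, $\mathbb P(n>T)\le1/4$ on every problem in the class.

Call $b\in\{0,1\}^{M-T}$ *typical* if it has at most $\beta M/w-T$ ones. Choose $M>T$ so large that
$$w(1-T/M)>2\beta+2\epsilon\qquad\text{and}\qquad\sum_{b\text{ typical}}\pi(b)\ge\frac{11}{12}.\tag{2}$$
The second condition can be met by the law of large numbers, because $q<\beta/w$.

Call a target $z$ *admissible* if its problem lies in $\mathcal P^{\rm det}_{F,\beta}$. If $b$ is typical, then $z_r(a,b)$ has at most $\beta M/w$ ones and $z_r(a,\bar b)$ has at most $\beta M/w$ zeros. By (1), both are admissible.

Call $(r,a,b)$ *good* if $b$ is typical and the run with seed $r$ and target $z_r(a,b)$ makes at most $T$ queries and does not fail. Let $u(a)$ be the probability that $(r,a,b)$ is good, for a random seed $r$ and an independent $b\sim\pi$. We now draw the target in two ways, each time independently of $r$.

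First draw $z$ with probability $\pi(z)$, and write $z=z_r(a,b)$. By Lemma 2, given $r$, the pair $(a,b)$ has distribution $\pi(a)\pi(b)$. If the triple is not good, then $b$ is atypical, or $z$ is admissible and $n>T$, or $z$ is admissible and the run fails. Hence
$$\sum_a\pi(a)u(a)\ge1-\frac1{12}-\frac14-\frac16=\frac12.\tag{3}$$

Next draw $z$ with probability $\pi(\bar z)$, and write $z=z_r(a,\bar b)$. Given $r$, the pair $(a,b)$ now has distribution $\pi(\bar a)\pi(b)$. If the triple is good, then $z$ is admissible, and by Lemma 2 and (2) the output on $z$ has error greater than $(2\beta+2\epsilon)-(\beta+\epsilon)=\beta+\epsilon$. So $A$ fails on an admissible target. Hence
$$\sum_a\pi(\bar a)u(a)\le\delta.\tag{4}$$

Inserting (3) and (4) into Lemma 1, and using $T\le4L$ and $L>0$, gives the contradiction
$$\frac14\le\delta\Big(1+\frac{16\epsilon^2}{\beta(\beta+4\epsilon)}\Big)^{4L}<\delta\exp\Big(\frac{64\epsilon^2L}{\beta^2}\Big)=\frac14.\qquad\square$$

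Theorem 1 implies Theorem 3 of [1], without its assumption that $n$ is uniformly bounded. No relation between $\epsilon$ and $\beta$ is required. The marginal $P_X$ does not depend on $A$, so the learner may know it in advance. The proof also applies to learners that only promise error $\beta+\epsilon$.

As in [1], points can be replaced by cells. Let $\beta\le1/4$, and let $P_X$ be an atomless distribution under which two members of $F$ disagree with probability $w=2\beta+3\epsilon$. Split their disagreement set into $M$ cells of equal probability, and let the target equal $f_{z_i}$ on the $i$th cell and $f_0$ elsewhere. In Lemma 2, assign $z_i$ at the first query in the $i$th cell. The rest of the proof is unchanged. In particular, the bound holds for homogeneous linear separators under the uniform distribution on the unit sphere of $\mathbb R^d$, $d\ge2$, where every disagreement probability occurs.

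## 4 Conclusions

The lower bound for deterministic targets follows from the same elementary inequality as the lower bound for a coin. The only additional idea needed is a bijection that pairs each short successful run on a typical target near $f_0$ with a failed run on a target near $f_1$. Like the original theorem, our result uses only two members of $F$. It would be interesting to know whether an equally short pairing argument captures the dependence on the complexity of $F$ for deterministic targets.
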